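# A Lower Bound for Dual Relaxation Methods that Survives Reformulation and Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Relaxation methods solve a linear program by moving a price vector along directions taken from a finite set. We show that a small set, chosen without knowledge of the costs, cannot guarantee fast convergence for general linear programs, even if the program is reformulated and the dual cost is smoothed.

For every large $M$ we give a linear program with at most $M^{80}$ variables, constraint data in $\{0,\pm1\}$, and random costs in $\{0,2^M\}$. Before the costs are drawn, fix any extended formulation that keeps the original variables and their nonnegativity bounds and has at most $2^{M/200}$ variables. Fix also any $2^M$ price directions. Then the following holds with high probability. A price sequence that starts at zero, combines at most $M$ of the directions in each step, and keeps the duality gap within $\lambda$ times its initial value needs at least $2^{M/60}/(2\lambda)$ steps to halve the gap. The coefficients of the formulation, the stepsizes and the rule for selecting directions are arbitrary.

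For network problems with polynomially bounded integer flow bounds, by contrast, one step per coordinate and a polynomial $\lambda$ suffice.

**Key words.** Relaxation methods, coordinate descent, elementary vectors, extended formulations, smoothing, lower bounds.

## 1. Introduction

We study linear programs of the form

$$\text{minimize } a^Tx\quad\text{subject to}\quad Ex=0,\quad l\le x\le c, \tag{LP}$$

where $E$ is a real $n\times N$ matrix. A nonzero right hand side is carried by a variable with $l_j=c_j=1$. A *price vector* $p\in\mathbb R^n$ has *tension* $t=E^Tp$ and *dual cost*

$$q(p)=\sum_{j=1}^N\ \max_{l_j\le \xi\le c_j}(t_j-a_j)\,\xi . \tag{1}$$

When (LP) is feasible, its optimal value is $-\min q$. We call $q(p)-\min q$ the *gap* at $p$.

Because $q$ is not differentiable, descent along coordinates can stop at a nonoptimal point. Tseng and Bertsekas [1] overcome this by also moving along elementary vectors of the row space of $E$, that is, nonzero vectors of minimal support. There may be exponentially many of these, and they are generated by pivoting as needed. The aim of [1] was to carry over the efficiency of the network method of [2], which comes mainly from cheap single coordinate steps. In the experiments of [1], such steps gave 93 to 96 percent of the dual improvement on networks, but only 50 to 75 percent on dense linear programs.

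For networks one can dispense with the other directions altogether. The $\varepsilon$-relaxation method changes one price at a time and lets $q$ rise by a controlled amount, and with scaling it is polynomial [3], [4]. It is natural to ask whether pivoting can also be removed for general linear programs. The designer of such a method has much freedom. One may add variables and constraints, precondition, precompute further directions, update small blocks of prices, smooth $q$, or accept some uphill steps.

We show that these devices together do not give a polynomial rate of convergence, provided that the formulation and the directions are fixed before the costs are known. For the programs of Section 2, and for price sequences that start at zero and halve the gap, we prove

$$(\text{number of steps})\times\frac{\text{largest gap encountered}}{\text{initial gap}}\ \ge\ 2^{M/60-1}.$$

This holds with high probability over the costs, for any formulation with at most $2^{M/200}$ variables and any $2^M$ directions, used at most $M$ at a time. The programs themselves have size polynomial in $M$. The second factor cannot be omitted, since $n$ unrestricted coordinate steps reach any price vector.

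For one formulation and one cost vector, slow convergence is easy to arrange by making the level sets of $q$ long and thin. It is just as easy to repair by adding their long axis to the directions. The difficulty is to defeat every such repair.

Our programs are the standard relaxations of pairwise labeling problems, for which dual coordinate methods are widely used under the name of message passing [6]. Průša and Werner [7] showed that these relaxations are as hard as general linear programs. That is evidence against simple methods, but it is not a lower bound. Dlask and Werner related the points where block coordinate descent stops to constraint propagation (see [8]), and Bessiere et al. [9] bounded the power of propagation by that of monotone circuits. Those arguments concern exact stopping, which smoothing removes. Linear rates for first order methods are known in terms of condition measures of the formulation at hand (see [10] and its references). We know of no earlier bound on the number of steps that allows both reformulation and uphill moves.

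Lower bounds for extended formulations [12], and for monotone computation by linear programs [13], [14], concern tasks that small linear programs cannot perform. Here a small linear program is given, and only its solution by relaxation is hard.

The proof constructs a primal vector $\tilde x$ of almost zero cost, although the optimal value is at least 1. For every permitted direction, $\tilde x$ satisfies the corresponding equation up to an error that is exponentially small *relative to the distances of the variables from their bounds*. No permitted step can then distinguish $\tilde x$ well from a feasible vector. The error must be relative because auxiliary variables may have wildly different scales.

Several tools are borrowed:

- The local weights in Section 3 follow Grigoriev's use of nonintegral counts [15].
- Their transfer to labelings adapts the decomposition and Fourier decay arguments of Göös et al. [11] and of Kothari, Meka and Raghavendra [12].
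- The deletion argument in Proposition 5 is in the tradition of monotone circuit lower bounds [16], [17], [18].

Large coefficients in linear refutations are studied in [19], and the fact that only few scales occur is also exploited in [14].

Section 2 describes the programs. Section 3 constructs a signed measure on their integer points, and Section 4 obtains $\tilde x$ from it. The lower bound and its consequences are proved in Section 5. Section 6 compares the result with the network case and states its limits. One technical proof is deferred to Appendix A.

## 2. The Linear Programs and their Formulations

Throughout, $M$ is an integer larger than a suitable absolute constant.

Let $U$ be the disjoint union of *layers* $V_0,\dots,V_M$ with

$$|V_0|=2M+1,\qquad |V_k|=3M\quad(0<k<M),\qquad |V_M|=M.$$

A *triple of type $k$*, $1\le k\le M$, consists of two elements of $V_{k-1}$ and one element of $V_k$, called its *top*. Two triples *conflict* if they are distinct and intersect. Let $B_u$ be the set of triples containing $u$. Then $|B_u|\le14M^2\le M^3$ and $\sum_u|B_u|\le M^5$. We give each $B_u$ the structure of a cyclic group in an arbitrary way.

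Put $R=M^{35}$. The *labels* of $u$ are the elements of $A_u=\{1,\dots,R\}\times B_u$. A *labeling* is an element $\omega$ of $\Omega=\prod_uA_u$. Note that $\sum_u|A_u|\le M^{40}$ and $\log|\Omega|=O(M^2\log M)$.

The polytope $P_M$ has a variable $y_u(\alpha)$ for each $\alpha\in A_u$. For distinct $u,w$ it also has a variable $y_{uw}(\alpha,\beta)=y_{wu}(\beta,\alpha)$ for each $\alpha\in A_u$ and $\beta\in A_w$. Its constraints are

$$y\ge0,\qquad \sum_{\alpha}y_u(\alpha)=1,\qquad \sum_\beta y_{uw}(\alpha,\beta)=y_u(\alpha). \tag{2}$$

The number $m$ of variables is at most $M^{80}$. Each labeling $\omega$ gives a 0/1 point $y(\omega)\in P_M$, which indicates the labels and pairs of labels that $\omega$ uses.

The costs are random. For each $u\in U$ and $s\le R$, draw $z_u(s)\in B_u$ uniformly and independently. A label $\alpha=(s,b)$ of $u$ then *stands for* the triple $Z_u(\alpha)=z_u(s)+b$. The variable $y_{uw}(\alpha,\beta)$ has cost $2^M$ if $Z_u(\alpha)$ and $Z_w(\beta)$ conflict. All other costs are zero.

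**Proposition 1.** For every $z$, every $y\in P_M$ has cost at least 1.

*Proof.* Put $\zeta_u=(-2)^k$ for $u\in V_k$. These numbers sum to zero over each triple, while

$$\sum_{u\in U}\zeta_u=2M+1+3M\sum_{k=1}^{M-1}(-2)^k+M(-2)^M=1 .$$

For a triple $Q\ni u$, let $y_u[Q]$ be the sum of $y_u(\alpha)$ over the labels that stand for $Q$. Let $\kappa_{uw}$ be the total of $y_{uw}$ over conflicting pairs. If $Q$ contains $u$ and $w$, and exactly one of their two labels stands for $Q$, then the pair conflicts. Hence (2) gives

$$\sum_{Q\ni u,w}|y_u[Q]-y_w[Q]|\le2\kappa_{uw}.$$

Since $\sum_Qy_u[Q]=1$ for each $u$,

$$1=\sum_Q\sum_{u\in Q}\zeta_u\big(y_u[Q]-y_{\mathrm{top}(Q)}[Q]\big)\le 2^{M-1}\sum_{\{u,w\}}2\kappa_{uw}.$$

The right hand side is the cost of $y$. Q.E.D.

A *formulation* is a system $Ex=0$, $l\le x\le c$, with arbitrary real data, $N$ variables and any number of rows, such that:

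1. its first $m$ variables are identified with $y$ and have lower bound zero;
2. for every labeling $\omega$, the vector $y(\omega)$ extends to a feasible $x$.

The remaining variables receive cost zero, so $q(0)=0$.

A formulation is *adequate* if the $y$ part of every feasible $x$ lies in $P_M$. This covers extended formulations of $P_M$ that satisfy condition 1, with or without additional cuts valid for the labelings. By Proposition 1, the gap at $p=0$ in an adequate formulation is at least 1.

## 3. Local Weights and a Signed Measure on the Labelings

Set

$$d=\Big\lfloor \frac{M}{500\log_2M}\Big\rfloor,\qquad G=M^d,\qquad \delta=G^{-99}.$$

Then $2^{M/500}/M\le G\le2^{M/500}$ and $200d\le M/2$.

The set $U$ has no partition into triples, but it very nearly has a fractional one. The numbers $r_k=M-(-1/2)^k$, $1\le k\le M$, together with $r_0=r_{M+1}=0$, satisfy

$$r_k+2r_{k+1}=|V_k|\quad(0\le k<M),\qquad \big|r_M-|V_M|\big|=2^{-M}. \tag{3}$$

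We imitate a random partition with $r_k$ triples of type $k$. Let $F$ be a family of at most $200d$ disjoint triples, $h_k$ of them of type $k$, and put $h_0=h_{M+1}=0$. With $(r)_h=r(r-1)\cdots(r-h+1)$, define

$$\rho(F)=\prod_{k=1}^M2^{h_k}(r_k)_{h_k}\Big/\prod_{k=0}^M(|V_k|)_{h_k+2h_{k+1}} .$$

For $I\subseteq U$ with $|I|\le200d$, define a measure $\mu_I$ on $\prod_{u\in I}B_u$ as follows. A point has weight zero if two of its triples conflict. Otherwise it has weight $\rho(F)$, where $F$ is the set of its distinct triples. We write $\mu_I(f)$ for the integral of $f$.

**Proposition 2.** The measure $\mu_I$ has total mass at most 2, and each of its nonzero weights is at least $M^{-4|I|}$. If $J\subseteq I$, and $f$ depends only on the coordinates in $J$ and satisfies $|f|\le1$, then

$$|\mu_I(f)-\mu_J(f)|\le G^{-400}. \tag{4}$$

*Proof.* Each triple contributes a factor of at least 1 to the numerator of $\rho$, and three factors of at most $3M$ to the denominator. This gives the lower bound on the weights.

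Take a point of nonzero weight, with family $F$, and extend it in all possible ways to one more element $u\in V_k$. If $F$ covers $u$, only the covering triple avoids a conflict, and the weight is unchanged.

Otherwise let $s_i=|V_i|-h_i-2h_{i+1}$ be the number of uncovered elements of $V_i$. Adding a disjoint triple of type $i$ multiplies $\rho$ by

$$\frac{2(r_i-h_i)}{s_{i-1}(s_{i-1}-1)s_i}.$$

The element $u$ lies in $s_{k-1}(s_{k-1}-1)/2$ such triples of type $k$ and in $(s_k-1)s_{k+1}$ of type $k+1$, when those types exist. The total weight is therefore multiplied by

$$\frac{(r_k-h_k)+2(r_{k+1}-h_{k+1})}{s_k}.$$

By (3), this equals 1 if $k<M$. If $k=M$ it is within $2^{1-M}/M$ of 1, because $s_M\ge M/2$.

Points of weight zero have only extensions of weight zero. After at most $M/2$ extensions, the marginal of $\mu_I$ on $J$ thus agrees with $\mu_J$ pointwise up to a factor in $[1-2^{1-M},1+2^{1-M}]$. Taking $J=\emptyset$ bounds the total mass. Then (4) follows from $2^{2-M}\le G^{-400}$. Q.E.D.

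We now pass from triples to labels. For $S\subseteq\Omega$, put $\operatorname{vol}(S)=|S|/|\Omega|$.

A *partial labeling* $K$ assigns labels to the elements of a set $I\subseteq U$. We write $|K|=|I|$, and $[K]$ denotes the set of labelings that extend $K$. For $|K|\le 200d$, let $\mu(K)$ be the $\mu_I$ weight of the triples for which these labels stand. This number depends on $z$.

A nonempty set $Y\subseteq[K]$ is *spread with core $K$* if

$$|Y\cap[K']|\le M^{-24|K'|}\,|Y|$$

for every partial labeling $K'$ whose domain is disjoint from that of $K$. The core is determined by $Y$. The set $[K]$ is itself spread with core $K$.

**Proposition 3.** If $\operatorname{vol}(S)\ge M^{-11h}$, then $S$ contains a spread set $Y$ whose core has size at most $h$ and for which $\operatorname{vol}(Y)\ge M^{-24h}\operatorname{vol}(S)$.

*Proof.* Choose a maximal $K$ with $|S\cap[K]|\ge M^{-24|K|}|S|$. Maximality makes $Y=S\cap[K]$ spread. The inequalities $M^{-24|K|}\operatorname{vol}(S)\le\operatorname{vol}([K])\le M^{-35|K|}$ give $|K|\le h$. Q.E.D.

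The next result gives a signed measure that behaves almost like a distribution on conflict-free labelings, as long as it is tested on sets chosen without knowledge of $z$.

**Proposition 4.** There is a real signed measure $\nu$ on $\Omega$, determined by $z$, with the following property. Let $\mathcal S$ be a family of at most $2^{M^{5/2}}$ subsets of $\Omega$ that does not depend on $z$. With probability at least $1-2^{-M^2}$:

(a) $\nu(S)\ge-\delta$ for every $S\in\mathcal S$.

(b) If $Y\in\mathcal S$ is spread with core $K$ and $|K|\le d$, then $\nu(Y)\ge\operatorname{vol}(Y)\,(\mu(K)/2-\delta)$. Moreover, $\nu(Y)\le\delta$ if $\mu(K)=0$, and $\nu(Y)\le2$ if $K$ is empty.

*Proof.* See Appendix A.

When (a) and (b) hold, we say that $z$ is *good for* $\mathcal S$.

The errors in Proposition 4 are absolute. To obtain relative errors we need certain sets to be either negligible or far from negligible. This can be arranged by discarding a few labelings.

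**Proposition 5.** Let $\mathcal H$ be a family of at most $G^{10}$ subsets of $\Omega$. There are a set $X\subseteq\Omega$ and a family $\mathcal S_0$ of at most $G^{51}$ sets, both depending only on $\mathcal H$, with the following property. If $z$ is good for $\mathcal S_0$, then $1/5\le\nu(X)\le2$, and every $H\in\mathcal H$ satisfies

$$\nu(H\cap X)\ge G^{-40}\qquad\text{or}\qquad \nu(H\cap X)\le G^{-58}. \tag{5}$$

*Proof.* Call $K$ an *anchor* of a set $S$ if $|K|\le d$ and $S$ contains a spread set with core $K$ and volume at least $G^{-35}$.

Begin with $X=\Omega$. Whenever there are $H\in\mathcal H$ and $\omega\in H\cap X$ such that $\omega$ extends no anchor of $H\cap X$, delete $\omega$ from $X$ and charge it to $H$. Continue until no deletion is possible.

The labelings charged to one set $H$ have volume less than $G^{-11}$. Otherwise, by Proposition 3, they would contain a spread set $Y$ of volume at least $G^{-35}$ with a core $K$ of size at most $d$. Just before the first element of $Y$ was deleted, all of $Y$ lay in $H\cap X$. So $K$ was an anchor at that time, and the deletion was not permitted.

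It follows that $\operatorname{vol}(X)\ge1/2$ at the end. In particular, $X$ is spread with empty core.

Fix $H\in\mathcal H$ and put $S=H\cap X$. List the anchors $K_i$ of $S$, with corresponding spread sets $Y_i\subseteq S$. There are at most $\sum_{k\le d}M^{40k}\le2G^{40}$ of them. Every element of $S$ extends an anchor, so $S$ can be partitioned into sets $S_i\subseteq[K_i]$. Let $\mathcal S_0$ consist of $X$ and, for all $H$ and $i$, the sets

$$Y_i,\qquad S\setminus Y_i,\qquad [K_i],\qquad [K_i]\setminus S_i .$$

Suppose that $z$ is good for $\mathcal S_0$. The bounds on $\nu(X)$ follow from (b). If some $\mu(K_i)$ is positive, then $\mu(K_i)\ge G^{-4}$ by Proposition 2, and

$$\nu(S)\ge\nu(Y_i)-\delta\ge G^{-35}(G^{-4}/2-\delta)-\delta\ge G^{-40}.$$

Otherwise $\nu(S_i)\le\nu([K_i])+\delta\le2\delta$ for every $i$, so $\nu(S)\le4G^{40}\delta\le G^{-58}$. Q.E.D.

## 4. Construction of a Nearly Feasible Primal Vector

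**Proposition 6.** Fix a formulation with $N\le 2^{M/200}$ variables, and a set $\mathcal V$ of at most $2^{2M^2}$ vectors in the row space of $E$. With probability at least $1-2^{-M^2}$ there is a vector $\tilde x$ such that $l\le\tilde x\le c$, $a^T\tilde x\le1/20$, and

$$|v^T\tilde x|\le G^{-10}\sum_j\sigma_j|v_j|\qquad\text{for all }v\in\mathcal V, \tag{6}$$

where $\sigma_j=\min\{\tilde x_j-l_j,\ c_j-\tilde x_j\}$.

*Proof.* We will truncate each variable at its own scale and then average with respect to $\nu$. Note that $N\le G^3$.

*Step 1. Choices made before $z$ is drawn.* For each $\omega$, choose a feasible extension $x^0(\omega)$ of $y(\omega)$. Let $\bar x$ be the average of these vectors. Put

$$x(\omega)=(1-\theta)x^0(\omega)+\theta\bar x,\qquad\theta=2^{-2M}.$$

Each $x(\omega)$ is feasible.

The $2N$ nonnegative functions $x_j-l_j$ and $c_j-x_j$ on $\Omega$ will be called *slacks*. A slack $\varphi$ with average $\bar\varphi$ satisfies $\theta\bar\varphi\le\varphi\le|\Omega|\bar\varphi$. If $\bar\varphi>0$, its *levels* are the numbers $2^k\theta\bar\varphi$ for $k=-1,0,1,\dots$, up to the first one that is at least $|\Omega|\bar\varphi$. There are at most $M^3$ levels, whatever the coefficients of the formulation.

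Let $\mathcal H$ consist of the sets $\{\varphi>\tau\}$, where $\varphi$ is a slack and $\tau$ is one of its levels. Then $|\mathcal H|\le2NM^3\le G^{10}$. Take $X$ and $\mathcal S_0$ from Proposition 5, and write $\nu_X(S)=\nu(S\cap X)$.

A *threshold set* is a set $\{f>\xi\}$ or $\{f\ge\xi\}$, where $\xi$ is real and $f$ is either some $x_j$ or a partial sum $\sum_{j\le i}v_jx_j$ with $v\in\mathcal V$. Each $f$ has at most $|\Omega|+1$ threshold sets. Let $\mathcal S$ consist of:

- the members of $\mathcal S_0$;
- the sets $[K]$ and $[K]\setminus X$ with $|K|=2$;
- the intersections of $X$ with Boolean combinations of at most eight threshold sets.

This family has $2^{O(M^2\log M)}$ members and does not depend on $z$. By Proposition 4 it suffices to construct $\tilde x$ when $z$ is good for $\mathcal S$.

Property (a) then gives $\nu_X(S)\ge-\delta$, as well as

$$\nu_X(S)\le\nu_X(S')+\delta\ \text{ if }S\subseteq S',\qquad \nu_X(S\cup S')\le\nu_X(S)+\nu_X(S')+\delta, \tag{7}$$

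whenever $S$ and $S'$ are built from the same eight threshold sets. We will also use the identity

$$\int_S f\,d\nu_X=\int_0^W\nu_X(S\cap\{f>\xi\})\,d\xi\qquad\text{for }0\le f\le W. \tag{8}$$

*Step 2. Definition of $\tilde x$.* For a slack $\varphi$ with $\bar\varphi>0$, let $\tau$ be its least level with $\nu_X(\varphi>\tau)\le G^{-58}$. The highest level has this property, since its set is empty. The lowest does not, since its set is $\Omega$. So $\tau/2$ is also a level, and (5) gives

$$\nu_X(\varphi>\tau)\le G^{-58},\qquad \nu_X(\varphi>\tau/2)\ge G^{-40}. \tag{9}$$

If $\varphi$ vanishes identically, put $\tau=0$.

Let $\tau_j^-$ and $\tau_j^+$ be the numbers so obtained for $x_j-l_j$ and $c_j-x_j$. Define the interval

$$J_j=\{\xi\in[l_j,c_j]:\ \xi-l_j\le\tau_j^-,\ \ c_j-\xi\le\tau_j^+\}.$$

By (7) and (9),

$$\nu_X(x_j\notin J_j)\le3G^{-58}. \tag{10}$$

Since $\nu(X)\ge1/5$, the interval $J_j$ is nonempty. Its length $|J_j|$ is at most $\min\{\tau_j^-,\tau_j^+\}$. Let $\hat x_j(\omega)$ be the point of $J_j$ nearest to $x_j(\omega)$, and set

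$$\tilde x_j=\frac1{\nu(X)}\int\hat x_j\,d\nu_X .$$

*Step 3. Distance from the bounds.* Write $\tau=\tau_j^-$, and suppose first that $\tau>0$. The function $\hat x_j-l_j$ takes values in $[0,\tau]$. It exceeds $\tau/2$ wherever $x_j-l_j$ does, because the right endpoint of $J_j$ is $\min\{c_j,l_j+\tau\}$. By (7), (8) and (9),

$$\frac\tau2\,(G^{-40}-\delta)-\frac\tau2\,\delta\ \le\ \int(\hat x_j-l_j)\,d\nu_X\ \le\ \tau\,(\nu(X)+\delta).$$

Dividing by $\nu(X)$, we obtain

$$G^{-41}\tau_j^-\le\tilde x_j-l_j\le2\tau_j^- . \tag{11}$$

This also holds when $\tau_j^-=0$, since then $\hat x_j=l_j$. The same argument applies to $c_j-\tilde x_j$ and $\tau_j^+$. Thus $l\le\tilde x\le c$ and

$$\sigma_j\ge G^{-41}|J_j|. \tag{12}$$

*Step 4. The cost.* Let $x_j$ be a variable of positive cost. It corresponds to a partial labeling $K$ with $|K|=2$ and $\mu(K)=0$. Its lower slack is $\varphi=(1-\theta)\mathbf 1_{[K]}+\theta\bar\varphi$, where $0<\bar\varphi\le1$. Hence $\{\varphi>\theta\bar\varphi\}=[K]$, and

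$$\nu_X([K])=\nu([K])-\nu([K]\setminus X)\le2\delta\le G^{-58}.$$

So $\tau_j^-\le\theta$, and (11) gives $\tilde x_j\le2\theta$. Therefore $a^T\tilde x\le 2^{M}\cdot m\cdot 2\theta\le1/20$.

*Step 5. The equations.* Fix $v\in\mathcal V$ and put $W=\sum_j|v_j|\,|J_j|$. For $0\le i\le N$ define the function $s_i$ and the interval $I_i$ by

$$s_i=\sum_{j\le i}v_jx_j,\qquad I_i=\sum_{j\le i}v_jJ_j ,$$

with $s_0=0$ and $I_0=\{0\}$. Each $I_i$ has length at most $W$. Since $v$ lies in the row space of $E$ and each $x(\omega)$ is feasible, $s_N=0$.

For $i\ge1$ let

$$O_i=\{s_{i-1}\notin I_{i-1}\}\cup\{x_i\notin J_i\}.$$

This set contains $\{s_i\notin I_i\}$. Induction on $i$, using (7) and (10), shows that both $\nu_X(O_i)$ and $\nu_X(s_i\notin I_i)$ are at most $4iG^{-58}$. As $4NG^{-58}<\nu(X)$, we conclude that $0\in I_N$.

Let $\hat s_i$ be the point of $I_i$ nearest to $s_i$, and put

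$$D_i=\hat s_{i-1}+v_i\hat x_i-\hat s_i .$$

Then $D_i$ vanishes outside $O_i$. Also $\sum_iD_i=v^T\hat x$, because $\hat s_0=\hat s_N=0$.

From the three functions $\hat s_{i-1}$, $v_i\hat x_i$ and $\hat s_i$, subtract the left endpoints of $I_{i-1}$, $v_iJ_i$ and $I_i$ respectively. This leaves $D_i$ unchanged, and each function now takes values in $[0,W]$. Apply (8) to each of them with $S=O_i$. The sets that occur are built from at most five threshold sets, so by (7) every integrand lies between $-\delta$ and $4NG^{-58}+\delta$. Hence

$$\Big|\int D_i\,d\nu_X\Big|\le15NG^{-58}W.$$

Summing over $i$ and dividing by $\nu(X)$ gives

$$|v^T\tilde x|\le75N^2G^{-58}W\le G^{-51}W.$$

Together with (12), this proves (6). Q.E.D.

## 5. The Lower Bound on the Number of Steps

Let $\mathcal D$ be a set of price directions. A sequence $p^0=0,p^1,\dots,p^T$ is a *$\mathcal D$-path* if each difference $p^{k+1}-p^k$ is a linear combination of at most $M$ members of $\mathcal D$. The members and their coefficients may be chosen with full knowledge of the costs. The following is our main result.

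**Proposition 7.** Fix a formulation with at most $2^{M/200}$ variables and a set $\mathcal D$ of at most $2^M$ price directions, both independent of $z$. With probability at least $1-2^{-M^2}$, the following holds for all $g\ge1/2$ and $\lambda\ge1$. Every $\mathcal D$-path with

$$q(p^k)\le\lambda g\quad(0\le k\le T)\qquad\text{and}\qquad q(p^T)\le-g$$

satisfies $\lambda T\ge2^{M/60}$.

*Proof.* For each choice of at most $M$ members of $\mathcal D$, consider the subspace spanned by their tension vectors. There are at most $2^{M^2}$ nonzero subspaces of this kind. In a subspace of dimension $h$, an elementary vector is determined up to scale by a suitable set of $h-1$ of its zero coordinates. So each subspace has at most $N^M\le2^{M^2}$ elementary vectors up to scale. Let $\mathcal V$ contain a representative of each, and take $\tilde x$ from Proposition 6. Put $\eta=G^{-10}$.

Every vector $v$ of a subspace is a sum of elementary vectors $v^i$ of that subspace with $|v_j|=\sum_i|v^i_j|$ for all $j$ (Rockafellar [5]). Hence (6) holds for the tension change $v=t^{k+1}-t^k$ of every step of a $\mathcal D$-path.

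Define

$$L_k=(a-t^k)^T\tilde x,\qquad \Phi_k=L_k+\lambda g .$$

By (1),

$$\Phi_k\ \ge\ L_k+q(p^k)=\sum_j\max_{l_j\le\xi\le c_j}(t_j^k-a_j)(\xi-\tilde x_j)\ \ge\ \sum_j\sigma_j|t^k_j-a_j|\ \ge\ 0 . \tag{13}$$

From (6), (13) and the triangle inequality,

$$\Phi_{k+1}-\Phi_k\le\eta\sum_j\sigma_j|t_j^{k+1}-t_j^k|\le\eta\,(\Phi_k+\Phi_{k+1}).$$

Thus $\Phi_{k+1}\le\frac{1+\eta}{1-\eta}\Phi_k\le e^{3\eta}\Phi_k$.

We have $L_0=a^T\tilde x\le1/12\le g/6$, and (13) gives $L_T\ge-q(p^T)\ge g$. If $3\eta T\le1$, it follows that

$$g\le L_T\le e^{3\eta T}\,\frac g6+(e^{3\eta T}-1)\lambda g\le \frac g2+6\eta T\lambda g .$$

So $\lambda T\ge1/(12\eta)$. The same inequality is immediate if $3\eta T>1$. Finally, $G^{10}/12\ge2^{M/60}$ for large $M$. Q.E.D.

Once $\tilde x$ has been constructed, the proof uses the costs and the starting point only through the inequality $L_0\le1/12$, which holds with room to spare. The conclusion therefore persists for all costs and starting prices in a neighborhood of $(a,0)$. In particular, it is not caused by degeneracy.

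We now give consequences for rates of convergence, for smoothing, and for nonlinear formulations.

**Proposition 8.** Let $E$ and $\mathcal D$ be independent of $z$, with $N\le2^{M/200}$ and $|\mathcal D|\le2^M$. In (a), (b) and (c), let $E$ belong to a formulation that is also independent of $z$. Each of the following holds with probability at least $1-2^{-M^2}$.

(a) If the formulation is adequate, a $\mathcal D$-path that halves the gap, and never lets it exceed $\lambda$ times its initial value, has at least $2^{M/60}/(2\lambda)$ steps. In particular, suppose that an infinite $\mathcal D$-path satisfies $\operatorname{gap}(p^k)\le Ce^{-k/\tau}\operatorname{gap}(0)$ for all $k$, where $C\ge1$ and $\tau>0$. Then
$$2C\,\lceil\tau\ln(2C)\rceil\ge2^{M/60}.$$

(b) Let $\tilde q$ be any function with $|\tilde q-q|\le\varepsilon$ everywhere. A $\mathcal D$-path along which $\tilde q\le\tilde q(0)$, and which reaches $q\le-1/2$, has at least $2^{M/60}/\max\{1,4\varepsilon\}$ steps.

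(c) Suppose, in addition to the hypothesis on $\tilde q$ in (b), that $\mathcal D$ contains the $n$ coordinate vectors. Suppose also that $\tilde q$ is differentiable and that, for a positive diagonal matrix $H$,
$$\tilde q(p+\pi)\le\tilde q(p)+\nabla\tilde q(p)^T\pi+\tfrac12\pi^TH\pi\qquad\text{for all }p,\pi .$$
Then the gradient method $p\leftarrow p-H^{-1}\nabla\tilde q(p)$, started at zero, needs at least $2^{M/60}/(n\max\{1,4\varepsilon\})$ iterations to reach $q\le-1/2$.

(d) Let $f_1,\dots,f_N:\mathbb R\to[0,\infty]$ be convex and independent of $z$. Suppose that every $y(\omega)$ extends to a vector $x$ with $Ex=0$ and $f_j(x_j)\le1/(4N)$ for all $j$. Let
$$q_f(p)=\sum_j\sup_\xi\{(t_j-a_j)\xi-f_j(\xi)\}$$
be the dual cost of the monotropic program $\min\{a^Tx+\sum_jf_j(x_j):Ex=0\}$. For $\lambda\ge1$, a $\mathcal D$-path along which $q_f\le\lambda$, and which reaches $q_f\le-3/4$, has at least $2^{M/60}/(3\lambda)$ steps.

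*Proof.* (a) Apply Proposition 7 with $g=\operatorname{gap}(0)/2\ge1/2$ and with $2\lambda$ in place of $\lambda$. For the second claim take $\lambda=C$ and $T=\lceil\tau\ln(2C)\rceil$.

(b) Along the path, $q\le\tilde q(0)+\varepsilon\le2\varepsilon$. Apply Proposition 7 with $g=1/2$.

(c) Carry out each gradient step one coordinate at a time. After the coordinates in a set $S$ have been changed, the value of $\tilde q$ is at most

$$\tilde q(p)-\frac12\sum_{i\in S}\frac{(\partial_i\tilde q(p))^2}{H_{ii}}\le\tilde q(p).$$

So (b) applies, with $n$ steps per iteration.

(d) Fix one such extension for each labeling. Let $l_j$ and $c_j$ be the least and greatest values of $x_j$ over these extensions. This defines a formulation. By convexity $f_j\le1/(4N)$ on $[l_j,c_j]$, so the dual cost of this formulation satisfies $q\le q_f+1/4$. Apply Proposition 7 with $g=1/2$ and with $3\lambda$ in place of $\lambda$. Q.E.D.

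Part (d) also covers linear formulations with infinite bounds, by taking the $f_j$ to be indicator functions of intervals.

## 6. Comparison with Network Problems and Scope of the Result

No bound like that of Proposition 7 holds if all elementary vectors are available, or if the problem is a network problem with small integer bounds. Both facts follow from standard arguments, which we include for comparison.

**Proposition 9.** Let (LP) be feasible, and let $p$ have gap $g>0$.

(a) Some step whose tension change is an elementary vector of the row space of $E$ reduces the gap by at least $g/n$.

(b) Suppose that $E$ is the node-arc incidence matrix of a directed graph, and that all $l_j,c_j$ are integers of absolute value at most $C$. Then an optimal price vector can be reached from $p$ by at most $n$ single coordinate steps, during which the gap never exceeds $NCg$.

*Proof.* (a) Let $p^*$ be optimal. By [5] and Carathéodory's theorem, $E^T(p^*-p)$ is a sum of at most $n$ elementary vectors $E^T\pi^i$ that agree with it in sign. The increments of a convex function of one variable are superadditive over steps of the same sign. Hence

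$$\sum_i\big(q(p+\pi^i)-q(p)\big)\le q(p^*)-q(p)=-g,$$

and one of the terms is at most $-g/n$.

(b) Choose an optimal $p^*$ for which $\pi=p-p^*$ has the least value of $\max_i\pi_i-\min_i\pi_i$. Adding a constant to all prices does not change $q$, so we may assume that $\min_i\pi_i=0$.

For $0<s<\max_i\pi_i$, let $e^s$ be the indicator vector of $\{i:\pi_i>s\}$. The directional derivative $q'(p^*;e^s)$ is a nonnegative integer. It is not zero, since otherwise a small move of $p^*$ along $e^s$ would contradict the choice of $p^*$. The tension vectors of the $e^s$ agree in sign, so

$$g\ge q'(p^*;\pi)=\int_0^{\max_i\pi_i} q'(p^*;e^s)\,ds\ge\max_i\pi_i .$$

Now replace the coordinates of $p$ by those of $p^*$ one at a time. Every tension stays within $g$ of its value at $p^*$, so the gap stays at most $NCg$. Q.E.D.

The programs of Section 2 can be written with all entries and bounds in $\{0,\pm1\}$. Propositions 7 and 9(b) therefore separate general linear programs from network problems with constraint data of the same size. They also show that the generation of directions from the current data, which [1] performs by pivoting, cannot be replaced by a polynomial list prepared from the constraints.

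The result has four limits.

1. The formulation and the directions must be fixed before the costs are drawn. Some such condition is necessary, since an optimal price vector could otherwise be included in $\mathcal D$.
2. The bound concerns paths that start at or near zero and keep the dual cost under control. It says nothing about a method that lets the gap grow by an exponential factor, as $\varepsilon$-scaling may do when started with $\varepsilon$ near the largest cost.
3. The costs have $M+1$ bits, while the improvement sought is of order 1. There is no conflict with bounds that are polynomial in the ratio of the largest cost to the accuracy.
4. In terms of the number $m$ of variables, the bound is $2^{\Omega(m^{1/80})}$. We have not tried to optimize the exponent.

## Appendix A

This appendix contains the proof of Proposition 4.

*Definition of $\nu$.* Let $\Gamma=\prod_uB_u$, a finite abelian group, and let $Z(\omega)=(Z_u(\omega_u))_{u\in U}\in\Gamma$. A character of $\Gamma$ is a product $\chi=\prod_u\chi_u$. Its *support* is $\{u:\chi_u\ne1\}$, and $|\chi|$ is the size of the support. There are at most $M^{5k}$ characters with $|\chi|=k$.

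Define a linear functional $\Lambda$ on the complex functions on $\Gamma$ by

$$\Lambda\chi=\begin{cases}\mu_{\operatorname{supp}\chi}(\chi)&\text{if }|\chi|\le200d,\\ 0&\text{otherwise.}\end{cases}$$

By Proposition 2, $|\Lambda\chi|\le2$. For $S\subseteq\Omega$ put

$$F_S(\gamma)=|\Gamma|\cdot\operatorname{vol}\{\omega\in S:Z(\omega)=\gamma\},\qquad \nu(S)=\Lambda F_S .$$

The set function $\nu$ is additive. It is real because $\Lambda\bar\chi=\overline{\Lambda\chi}$. The Fourier coefficients of $F_S$ are at most $\operatorname{vol}(S)$ in absolute value, so

$$|\nu(S)|\le2\operatorname{vol}(S)\sum_{k\le200d}M^{5k}\le4G^{1000}\operatorname{vol}(S). \tag{A.1}$$

*Fourier decay on a spread set.* Fix a spread set $Y$ whose core $K$ has domain $I$. For a character $\chi$ with support disjoint from $I$, let $b_\chi$ be the average of $\bar\chi(Z(\omega))$ over $\omega\in Y$. We claim that, with probability at least $1-2^{-M^3}$,

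$$\Xi:=\sum_{\chi\ne1,\ \operatorname{supp}\chi\cap I=\emptyset}M^{4|\chi|}\,|b_\chi|\ \le\ \frac12 . \tag{A.2}$$

Let $\chi$ have support $J$ of size $k$. Grouping the labelings by the first components of their labels on $J$ gives

$$b_\chi=\sum_{s\in\{1,\dots,R\}^J}w_s\prod_{u\in J}\bar\chi_u(z_u(s_u)).$$

Here $w_s$ does not depend on $z$, and $|w_s|$ is at most the fraction of $Y$ with first components $s$. Since $Y$ is spread, this fraction is at most $(14M^2\cdot M^{-24})^k$. The fractions sum to 1, so

$$\sum_s|w_s|^2\le(14M^{-22})^k.$$

Let $\|\cdot\|_r$ denote the $L^r$ norm with respect to $z$, where $r\ge2$. For independent complex random variables $\xi_i$ with mean zero and $|\xi_i|\le1$, symmetrization and Khintchine's inequality give

$$\Big\|\sum_i w_i\xi_i\Big\|_r\le2\sqrt r\,\Big(\sum_i|w_i|^2\Big)^{1/2}.$$

If the coefficients $w_i$ are random but independent of the $\xi_i$, conditioning and the triangle inequality in $L^{r/2}$ give the bound $2\sqrt r\,(\sum_i\|w_i\|_r^2)^{1/2}$.

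The variables $\bar\chi_u(z_u(s))$, for $u\in J$ and $s\le R$, are independent and have mean zero. Applying the last bound once for each $u\in J$, with $r=M^3$, we obtain

$$\|b_\chi\|_r\le(2M^{3/2})^k(14M^{-22})^{k/2}\le(8M^{-19/2})^k .$$

Consequently

$$\|\Xi\|_r\le\sum_{k\ge1}M^{5k}M^{4k}(8M^{-19/2})^k=\sum_{k\ge1}(8M^{-1/2})^k\le\frac14 .$$

Markov's inequality applied to $\Xi^r$ proves the claim.

*The measure of a spread set.* Suppose that $|I|\le100d$ and that (A.2) holds. Let $\beta=\prod_{u\in I}|B_u|$, so that $1\le\beta\le G^{300}$. Let $C$ be the indicator of those $\gamma\in\Gamma$ that agree on $I$ with the triples for which $K$ stands. Then

$$F_Y=\operatorname{vol}(Y)\,\beta\sum_{\operatorname{supp}\chi\cap I=\emptyset}b_\chi\,C\chi,\qquad b_1=1 .$$

Each $C\chi$ is an average of $\beta$ characters, each multiplied by a number of modulus 1, whose supports lie in $I'=I\cup\operatorname{supp}\chi$. Hence $|\Lambda(C\chi)|\le2$ for every $\chi$ in the sum.

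If $|\chi|\le100d$, then $|I'|\le200d$, and (4) gives

$$|\Lambda(C\chi)-\mu_{I'}(C\chi)|\le G^{-400},\qquad |\mu_{I'}(C\chi)|\le\mu_{I'}(C)\le\mu(K)+G^{-400}.$$

We split the sum $\sum_\chi b_\chi\Lambda(C\chi)$ into three parts.

- The term $\chi=1$ is within $G^{-400}$ of $\mu(K)$.
- By (A.2), the terms with $1\le|\chi|\le100d$ have total absolute value at most $\frac12(\mu(K)+2G^{-400})$.
- By (A.2) again, the remaining terms have total absolute value at most $2\cdot\frac12M^{-400d}=G^{-400}$.

Therefore

$$\Big|\frac{\nu(Y)}{\beta\operatorname{vol}(Y)}-\mu(K)\Big|\le\frac{\mu(K)}2+3G^{-400}. \tag{A.3}$$

Since $1\le\beta\le G^{300}$, this gives

$$\nu(Y)\ge\operatorname{vol}(Y)\big(\mu(K)/2-3G^{-100}\big). \tag{A.4}$$

If $\mu(K)=0$, then (A.3) gives $\nu(Y)\le3G^{-100}\le\delta$. If $K$ is empty, then $\beta=\mu(K)=1$, and it gives $\nu(Y)\le2$. Thus $Y$ satisfies all the inequalities of part (b).

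*Arbitrary sets.* For each $S\in\mathcal S$, apply Proposition 3 repeatedly with $h=100d$. This partitions $S$ into at most $|\Omega|$ spread sets with cores of size at most $100d$, together with a remainder of volume less than $G^{-1100}$. The partition does not depend on $z$.

Require (A.2) for all these spread sets, and for every spread member of $\mathcal S$. The probability that this fails is at most

$$2^{M^{5/2}}(|\Omega|+1)\,2^{-M^3}\le2^{-M^2}.$$

When it does not fail, part (b) holds as shown above. Applying (A.4) to the spread sets of the partition and (A.1) to the remainder, we get

$$\nu(S)\ge-3G^{-100}-4G^{1000}G^{-1100}\ge-\delta ,$$

which is part (a). Q.E.D.
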